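# Classification of Gaussian Data from Training Records: The Exact Attainable Fraction of the Chernoff Exponent

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A classifier that must learn two spectra from training data is less reliable than one that knows them. We determine the worst-case loss in error exponent for zero-mean stationary complex Gaussian processes with a fixed number of channels and continuous positive definite spectral densities. Suppose each training record is $\alpha$ times as long as the test record. The largest fraction of the Chernoff exponent that a single classifier can attain for all pairs of spectra is

$$\xi^*(\alpha)=\min\Big\{\alpha,\ \tfrac12\big(\sqrt{\alpha^2+4\alpha}-\alpha\big)\Big\}.$$

For records of equal length this is the golden section, $(\sqrt5-1)/2$. The limit is attained by a closed-form statistic of sieve estimates, computed in $O(n\log n)$ operations for a test record of length $n$. For one channel and spectra bounded away from zero in a periodic Hölder ball of smoothness $L>1$, we also show that making the guarantee uniform costs a term of exact order $n^{1/(2L+1)}$ in the logarithm of the error probability.

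**Keywords:** Recognition, training data, Chernoff information, competitive minimax, sieves, spectral estimation.

## 1. INTRODUCTION

In many recognition systems, the records used for training are not much longer than the record to be classified. An error can then be caused by an atypical training record as well as by an atypical test record, and both events have probabilities on the same exponential scale. A designer needs to know how much of the ideal performance survives, and how the training data should be used to obtain it.

Schmid and O'Sullivan [13] posed this problem for two stationary Gaussian processes with unknown spectra. They substituted spline-sieve estimates into the loglikelihood ratio. In their first order approximation, the estimation and approximation errors act as deterministic shifts of the ideal rate functions, and the shifts vanish for a suitably growing sieve. That approximation leaves out large deviations of the training data. We include them and optimize over all classifiers.

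Performance is measured by the competitive minimax criterion of Feder and Merhav [5]: the largest fraction of the ideal error exponent that one rule attains for all values of the unknown parameters. We prove that this fraction is

$$\xi^*(\alpha)=\begin{cases}\alpha,&0<\alpha\le\frac12,\\[2pt] \frac12\big(\sqrt{\alpha^2+4\alpha}-\alpha\big),&\alpha\ge\frac12,\end{cases}\tag{1}$$

where $\alpha$ is the ratio of training length to test length. The spectra may be matrix valued, and are only assumed continuous and positive definite. The converse already holds for white noise of known power against white noise of unknown power. By this criterion, therefore, the nonparametric multichannel problem is no harder than a problem with one unknown number.

For finite alphabets, error exponents for classification with training data were studied by Ziv [18] and Gutman [6]. Levitan and Merhav [11] allowed the required exponent to depend on the unknown distributions, and Li and Wang [12] treated sequential versions. These works, like [5], characterize performance by variational formulas. Boroumand and Guillén i Fàbregas [3] take one distribution to be known and fix one exponent. Their rule attains the ideal tradeoff once $\alpha$ exceeds a threshold that depends on the pair. Bell and Kochman [1] find optimal tests with training for the normal location model and for local alternatives. To our knowledge, the optimal fraction has not previously been evaluated for Gaussian spectra, even white ones.

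The form of our statistic is classical. It is a Gaussian version of the divergence in Gutman's test, and it is a Chernoff disparity between estimated spectra of the kind used by Kakizawa, Shumway, and Taniguchi [8]. What is new is the choice of its weight and the proof that no classifier guarantees more. The main tool is a triangle-type inequality for Chernoff divergences between covariance matrices. The closest result we know is Sra's theorem [15] that the square root of the symmetric member of this family is a metric.

Section 2 defines the model and the classifier. Section 3 bounds the test statistic by a fixed fraction of the ideal divergence minus estimation errors. Section 4 contains the two main theorems, Section 5 discusses computation, and Section 6 is a summary.

## 2. PROBLEM STATEMENT

Fix the number of channels $\nu\ge1$. Let $\mathcal F$ be the set of continuous functions from $[-\frac12,\frac12]$ to the positive definite Hermitian $\nu\times\nu$ matrices. A record with spectrum $f\in\mathcal F$ consists of consecutive samples of a zero-mean, circularly symmetric, complex Gaussian process with

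$$E[X_tX_s^\dagger]=\int f(\lambda)e^{2\pi i\lambda(t-s)}\,d\lambda .$$

Three independent records are observed. The training records $\mathbf S$ and $\mathbf T$ have length $N=\lceil\alpha n\rceil$, where $\alpha>0$ is fixed, and distinct unknown spectra $f$ and $g$. The test record $\mathbf R$ has length $n$. Its spectrum is $f$ under $H_1$ and $g$ under $H_2$.

A classifier $\phi$ is a sequence of possibly randomized decision rules, one for each $n$. The average of its two error probabilities is denoted by $P_e(f,g)$. All probabilities include the randomness of the training records.

### 2.1. Spline sieve

We use the sieve of splines of order one, that is, functions that are constant on each of $Q=Q(n)$ cells. We assume only that

$$Q\to\infty,\qquad Q/n\to0.\tag{2}$$

To control spectral leakage on the exponential scale, each record is first periodized smoothly, a device from wavelet analysis [17]. For a record $X_0,\dots,X_{m-1}$, put $\ell=\lfloor\sqrt m\rfloor$, $m'=m-\ell$, and

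$$w_t=\begin{cases}\sin(\pi t/2\ell),&0\le t\le\ell,\\ 1,&\ell\le t\le m',\\ \cos(\pi(t-m')/2\ell),&m'\le t\le m,\end{cases}$$

with $w_t=0$ elsewhere. The *ordinates* of the record are

$$Y(\omega)=\frac1{\sqrt{m'}}\sum_{t=0}^{m-1}w_tX_te^{-2\pi i\omega t},\qquad \omega\in\tfrac1{m'}\mathbb Z\cap[-\tfrac12,\tfrac12).\tag{3}$$

Let $\gamma=n^{-1/4}$, and divide $\Lambda=[-\frac12+\gamma,\frac12-\gamma]$ into $Q$ equal disjoint cells with midpoints $\lambda_j$. Let $k$ be the largest integer such that every cell contains at least $k$ test frequencies and at least $k'=\lceil\alpha k\rceil$ training frequencies. By (2), $k\to\infty$ and $kQ/n\to1$.

In each cell we retain the first $k$ ordinates of $\mathbf R$ and the first $k'$ ordinates of each of $\mathbf S$ and $\mathbf T$. Let $R_j,S_j,T_j$ be the corresponding averages of $YY^\dagger$ in cell $j$. These are the restricted maximum likelihood estimates when the ordinates are treated as independent. For large $n$ they are almost surely positive definite.

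### 2.2. Measure of the classification performance

For positive definite matrices of equal size and weights $a,b>0$, define

$$d(W,F)=\operatorname{tr}(F^{-1}W-I)-\log\det(F^{-1}W),$$

$$\begin{aligned}J_{a,b}(F,G)&=\min_W\,[a\,d(W,F)+b\,d(W,G)]\\&=(a+b)\log\det\frac{aF^{-1}+bG^{-1}}{a+b}+a\log\det F+b\log\det G.\end{aligned}\tag{4}$$

Here $d\ge0$ is the relative entropy between the two Gaussian laws. The first line of (4) shows that $J_{a,b}$ is nondecreasing in each weight and homogeneous of degree one in $(a,b)$.

When the spectra are known, the best exponent of $P_e$ is the Chernoff information rate (see [9])

$$C(f,g)=\max_{0<u<1}\int J_{u,1-u}(f(\lambda),g(\lambda))\,d\lambda .$$

The exponent of a classifier and the fraction it guarantees are

$$\mathcal E(f,g)=\liminf_{n\to\infty}-\frac1n\log P_e(f,g),\qquad \xi(\phi)=\inf_{f\ne g\in\mathcal F}\frac{\mathcal E(f,g)}{C(f,g)} .$$

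### 2.3. Test statistic

For a weight $\beta\ge1$, let

$$\begin{aligned}\Delta_\beta(S,R)&=\min_H\,[\beta\,d(S,H)+d(R,H)]\\&=(1+\beta)\log\det\frac{\beta S+R}{1+\beta}-\beta\log\det S-\log\det R .\end{aligned}\tag{5}$$

The classifier $\phi_\beta$ decides $H_1$ if and only if

$$\hat l_\beta=\frac1Q\sum_{j=1}^Q\big[\Delta_\beta(T_j,R_j)-\Delta_\beta(S_j,R_j)\big]\ge0.\tag{6}$$

In the model of independent ordinates, $\beta=\alpha$ gives the generalized likelihood ratio test, up to the rounding of $k'$. The limit $\beta\to\infty$ gives the loglikelihood ratio with the estimates substituted for the spectra.

## 3. DECOMPOSITION OF THE TEST STATISTIC

We first bound each term of (6) from below by a fraction of the ideal divergence minus three estimation errors. The bound holds for errors of any size. We then treat the estimation and approximation errors separately.

### 3.1. An inequality for three covariances

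**Proposition 1:** Let $u,v>0$, $u+v=1$, and $0<\rho\le1$. For all positive definite matrices $F,G,H$ of equal size,

$$J_{u,v}(F,G)\le J_{u+\rho v,\;v+\rho u}(F,H)+J_{u+v/\rho,\;1/\rho}(H,G).\tag{7}$$

*Proof.* Put

$$\kappa_{a,b}(x)=(a+b)\log\frac{ae^x+b}{a+b}-ax.$$

This function is convex, and $J_{a,b}(F,G)$ is the sum of its values at the logarithms of the eigenvalues of $F^{-1}G$. The scalar case of (7) is

$$\kappa_{u,v}(x+y)\le\kappa_{u+\rho v,\,v+\rho u}(x)+\kappa_{u+v/\rho,\,1/\rho}(y),\qquad x,y\in\mathbb R.\tag{8}$$

*Step 1: Duality.* Inverting the derivative of $\kappa_{a,b}$ gives

$$\kappa_{a,b}(x)=\max_{-a<\delta<b}[\delta x-\kappa^*_{a,b}(\delta)],\qquad \kappa^*_{a,b}(\delta)=\int_0^\delta\log\frac{1+s/a}{1-s/b}\,ds .$$

For $-u<\delta<v$, define

$$\Phi(\rho,\delta)=\kappa^*_{u+\rho v,\,v+\rho u}(\delta)+\kappa^*_{u+v/\rho,\,1/\rho}(\delta).$$

Both terms are defined on this interval. To prove (8), it suffices to show that $\Phi(\rho,\delta)\le\kappa^*_{u,v}(\delta)$.

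Write $p=u+\delta$ and $q=v-\delta$. Then $\Phi(\rho,0)=0$ and

$$\frac{\partial\Phi}{\partial\delta}=\log\frac{(p+\rho v)(v+\rho p)}{(u+\rho v)(q+\rho u)(1-\rho\delta)}.\tag{9}$$

This formula extends $\Phi$ smoothly to $\rho=0$, where $\Phi(0,\delta)=\kappa^*_{u,v}(\delta)$. It is therefore enough to prove the required bound at $\rho=1$ and to show that $\Phi$ is convex in $\rho$.

*Step 2: The endpoint $\rho=1$.* For $y>0$, maximization over $u$ gives

$$\max_u\kappa_{u,1-u}(2y)=\log\frac{\sinh y}{y}+y\coth y-1 .$$

Subtract this from $2\kappa_{1,1}(y)=4\log\cosh(y/2)$. The difference tends to zero as $y\to0$, and its derivative is

$$\frac1y+\frac y{\sinh^2y}-\frac2{\sinh y}=\frac{(\sinh y-y)^2}{y\sinh^2y}\ge0 .$$

Since $\kappa_{u,v}(-x)=\kappa_{v,u}(x)$, we obtain $\kappa_{u,v}(2y)\le2\kappa_{1,1}(y)$ for every real $y$. Taking conjugates gives $\kappa^*_{u,v}(\delta)\ge2\kappa^*_{1,1}(\delta)=\Phi(1,\delta)$.

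*Step 3: Convexity in $\rho$.* For $0\le r<1$, let

$$\chi(r)=\frac{r^2}{(1-(1-\rho)r)^2}=\sum_{l\ge2}(l-1)(1-\rho)^{l-2}r^l .$$

Differentiating (9) twice in $\rho$ yields

$$\frac{\partial^3\Phi}{\partial\rho^2\partial\delta}=\chi(v)+\chi\Big(\frac u{1-\delta}\Big)+\frac{\delta^2}{(1-\rho\delta)^2}-\chi\Big(\frac v{1+\delta}\Big)-\chi\Big(\frac p{1+\delta}\Big).\tag{10}$$

We show that (10) is nonnegative for $\delta>0$ and nonpositive for $\delta<0$. Integration from $0$ to $\delta$ then gives $\partial^2\Phi/\partial\rho^2\ge0$.

We use the following case of weak majorization [2, Ch. II]. Suppose nonnegative numbers satisfy

$$\max_l x_l\le\max(y_1,y_2),\qquad\sum_lx_l\le y_1+y_2.\tag{11}$$

Then $\sum_l\psi(x_l)\le\psi(y_1)+\psi(y_2)$ for every convex increasing $\psi$ with $\psi(0)=0$. By the power series, both $\chi(r)$ and $\chi(\sqrt r)$ are such functions. We also use the identity

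$$p(1-\delta)-u(1+\delta)=\delta(v-p).\tag{12}$$

Suppose $\delta>0$. Take $x=\big(\frac v{1+\delta},\frac p{1+\delta}\big)$ and $y=\big(v,\frac u{1-\delta}\big)$. Then $x_1+x_2=1\le y_1+y_2$ and $x_1\le y_1$. If $p\le v$, then $x_2\le y_1$. If $p>v$, then $x_2\le y_2$ by (12). Thus (11) holds, and $\psi=\chi$ shows that (10) is nonnegative.

Suppose $\delta=-\epsilon<0$. Put $z=v/(1-\epsilon)$, so that $1-z=p/(1-\epsilon)$. The third term in (10) equals $\chi(\epsilon/(1+\epsilon))$. Take

$$x=\Big(v^2,\ \frac{u^2}{(1+\epsilon)^2},\ \frac{\epsilon^2}{(1+\epsilon)^2}\Big),\qquad y=\big(z^2,(1-z)^2\big).$$

Here $x_1\le y_1$, and $x_3\le x_2$ because $\epsilon<u$. If $p\ge v$, then $x_2\le y_2$ by (12). If $p<v$, then $q>u$, so

$$x_2=\frac{u^2}{(u+q)^2}<\frac14\le\max(y_1,y_2).$$

For the sums, substitution of $v=z(1-\epsilon)$ and $u=1-v$ gives

$$(1+\epsilon)^2\Big(y_1+y_2-\sum_lx_l\Big)=\epsilon\big[2-2(3+\epsilon)z+(6+3\epsilon-\epsilon^3)z^2\big].$$

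The quadratic in $z$ has discriminant $4(2\epsilon^3+\epsilon^2-3)<0$, so it is positive. Thus (11) holds, and $\psi(r)=\chi(\sqrt r)$ shows that (10) is nonpositive. This proves (8).

*Step 4: Matrices.* Let $\mathbf x,\mathbf y,\mathbf z$ list, in decreasing order, the logarithms of the eigenvalues of $F^{-1}H$, $H^{-1}G$, and $F^{-1}G$. Horn's inequality [2, Ch. III] states that the ordered log singular values of a product are majorized by the sum of the corresponding vectors for its factors. Applied to

$$F^{-1/2}G^{1/2}=(F^{-1/2}H^{1/2})(H^{-1/2}G^{1/2}),$$

it shows that $\mathbf z$ is majorized by $\mathbf x+\mathbf y$. Convexity gives $\sum_l\kappa_{u,v}(z_l)\le\sum_l\kappa_{u,v}(x_l+y_l)$. Applying (8) to each term proves (7). ∎

**Proposition 2:** Let $\beta\ge1$, $u,v>0$, and $u+v=1$. Put

$$\xi=\min\Big\{\frac\beta{1+\beta},\frac\alpha\beta\Big\},\qquad b=\xi\Big(v+\frac u\beta\Big).$$

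Then $0<b<1$ and $\beta b\le\alpha$. For all positive definite matrices of equal size,

$$\xi J_{u,v}(F,G)\le J_{1-b,\,b}(F,H)+J_{\beta b,\,\alpha}(H,G),\tag{13}$$

$$b\,[\Delta_\beta(T,R)-\Delta_\beta(S,R)]\ \ge\ \xi J_{u,v}(F,G)-\big[\alpha\,d(S,F)+\alpha\,d(T,G)+d(R,F)\big].\tag{14}$$

*Proof.* We have $0<b\le\xi<1$ and $\beta b\le\beta\xi\le\alpha$. Multiply (7), with $\rho=1/\beta$, by $\xi$. The four weights become $\xi(1+\rho)-b$, $b$, $\beta b$, and $\beta\xi$. The first is at most $1-b$ and the last is at most $\alpha$, which proves (13).

Evaluate the two minima (4) on the right of (13) at $W=R$ and $W=T$, respectively. Minimizing the result over $H$ gives

$$\xi J_{u,v}(F,G)\le(1-b)\,d(R,F)+b\,\Delta_\beta(T,R)+\alpha\,d(T,G).$$

Taking $H=F$ in (5) gives $b\,\Delta_\beta(S,R)\le b\,d(R,F)+\alpha\,d(S,F)$. The sum of these two inequalities is (14). ∎

The coefficient $b$ does not depend on the matrices. Hence (14) can be summed over the cells of the sieve.

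### 3.2. Estimation error

**Proposition 3:** Let $\hat W$ be the average of $YY^\dagger$ over $k$ independent circular Gaussian $\nu$-vectors with mean zero and covariance $F$. For each $0<\theta<1$, the expectation $E\exp\{\theta k\,d(\hat W,F)\}$ does not depend on $F$, and it converges to $(1-\theta)^{-\nu^2/2}$ as $k\to\infty$.

*Proof.* By whitening, take $F=I$. The complex Wishart density of $\hat W$ is $(\det W)^{-\nu}e^{-k\,d(W,I)}/Z(k)$. For real $a>\nu-1$, the normalizing integral is

$$Z(a)=\pi^{\nu(\nu-1)/2}e^{a\nu}a^{-a\nu}\prod_{l=0}^{\nu-1}\Gamma(a-l).$$

For large $k$, the expectation equals $Z((1-\theta)k)/Z(k)$. By Stirling's formula, $a^{\nu^2/2}Z(a)$ converges to a positive constant. ∎

### 3.3. Approximation error

The ordinates are dependent, and the true spectra need not belong to the sieve. The next result shows that neither fact costs anything in the exponent.

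**Proposition 4:** Fix $f,g\in\mathcal F$ and assume (2). There is a sequence $\eta_n\to0$ with the following property. Let $\tilde P$ be the law under which all retained ordinates are independent circular Gaussian vectors, with covariance in cell $j$ equal to

$$F_j=(1+\eta_n)f(\lambda_j)\ \text{ for }\mathbf S,\mathbf R,\qquad G_j=(1+\eta_n)g(\lambda_j)\ \text{ for }\mathbf T.$$

Then the joint density of the retained ordinates under $H_1$ is everywhere at most $e^{o(n)}$ times their density under $\tilde P$. The analogous statement holds under $H_2$.

*Proof.* Consider one record, of length $m\in\{n,N\}$. Define a map $U$ from $\mathbb C^\nu$-valued sequences on $\mathbb Z/m'\mathbb Z$ to sequences on $\mathbb Z$ by $(Uc)_t=w_tc_{t\bmod m'}$. Since $\sum_lw_{t+lm'}^2=1$ for every $t$, the map $U$ is an isometry. The ordinates (3) are the unitary Fourier transform of $U^\dagger X$.

Let $\mathbf K(f)$ be the doubly infinite block Toeplitz operator with symbol $f$. Let $A(f)$ be $U^\dagger\mathbf K(f)U$ written in the Fourier basis, so that $A(f)$ is the covariance of the ordinates. Let $B(f)$ be block diagonal with blocks $f(\omega)$. Both maps are linear in $f$, preserve the semidefinite order, and have operator norm at most $\sup_\lambda\|f(\lambda)\|$.

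For the symbol $e_s(\lambda)=e^{-2\pi is\lambda}I$, the operator $\mathbf K(e_s)$ is the shift by $s$, and $B(e_s)$ represents the cyclic shift by $s$. Shifting after $U$ and shifting before $U$ give sequences that differ by $(w_{t-s}-w_t)c_{(t-s)\bmod m'}$. In each residue class, at most four of the factors $w_{t-s}-w_t$ are nonzero, and each has modulus at most $\pi|s|/2\ell$. Hence

$$\|A(e_s)-B(e_s)\|\le\min\{2,\pi|s|/\ell\}.\tag{15}$$

By the Weierstrass theorem, $\|A(f_0)-B(f_0)\|\to0$ for every continuous periodic matrix function $f_0$.

A general $f\in\mathcal F$ has the form $f_0+\lambda D$, with $f_0$ continuous and periodic and $D=f(\frac12)-f(-\frac12)$. Let $\sigma(\lambda)$ equal $\lambda$ on $\Lambda$, vanish at $\pm\frac12$, and be linear on the two remaining intervals. Put $\tau(\lambda)=|\lambda-\sigma(\lambda)|$ and

$$f_\pm=f_0+\sigma D\pm\tau\|D\|I.$$

Then $f_-\le f\le f_+$, with equality on $\Lambda$. The functions $\sigma$ and $\tau$ are periodic and piecewise linear, with Fourier coefficients $O(1/(\gamma s^2))$. By (15), they contribute $O(\log\ell/(\gamma\ell))=o(1)$ to $\|A(f_\pm)-B(f_\pm)\|$.

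Restrict the inequalities $A(f_-)\le A(f)\le A(f_+)$ to the retained frequencies. Let $K$ be the covariance of the retained ordinates, and let $K_0$ be block diagonal with the blocks $f(\lambda_j)$. Uniform continuity of $f$ gives $\|K-K_0\|\to0$. Since $f$ is uniformly positive definite,

$$(1+\eta_n)^{-1}K_0\le K\le(1+\eta_n)K_0$$

for some $\eta_n\to0$, which can be chosen to serve all three records. The Gaussian density with covariance $K$ is then at most $(1+\eta_n)^{2\nu m}$ times the density with covariance $(1+\eta_n)K_0$. Multiplying the three bounds completes the proof. ∎

## 4. CLASSIFICATION PERFORMANCE

### 4.1. The optimal fraction

**Theorem 1:** Let $\alpha>0$ and $\nu\ge1$, and let $\xi^*(\alpha)$ be given by (1).

(i) Every classifier satisfies $\xi(\phi)\le\xi^*(\alpha)$. This remains true if the infimum defining $\xi(\phi)$ is restricted to the pairs $f\equiv I$, $g\equiv cI$ with $c>0$, $c\ne1$.

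(ii) For every $\beta\ge1$ and every sieve satisfying (2),

$$\xi(\phi_\beta)=\min\Big\{\frac\beta{1+\beta},\ \frac\alpha\beta\Big\}.$$

(iii) The maximum of $\xi(\phi)$ over all classifiers is $\xi^*(\alpha)$. It is attained by $\phi_{\beta^*}$ with $\beta^*=\alpha/\xi^*(\alpha)$, and by no other $\phi_\beta$ with $\beta\ge1$.

*Proof of (i).* We use white spectra and identify $cI$ with its level $c$. All divergences are then proportional to $\nu$, so ratios may be computed with $\nu=1$.

Let $P^\circ$ be the law under which $\mathbf S,\mathbf T,\mathbf R$ are independent and white with levels $s,t,r$. At least one of the two decisions has $P^\circ$-probability at least $\frac12$ for infinitely many $n$. If $H_2$ is such a decision, then every white pair satisfies

$$\mathcal E(f,g)\le\alpha\,d(s,f)+\alpha\,d(t,g)+d(r,f).\tag{16}$$

If $H_1$ is such a decision, then every white pair satisfies

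$$\mathcal E(f,g)\le\alpha\,d(s,f)+\alpha\,d(t,g)+d(r,g).\tag{17}$$

This is the usual change of measure. Let $P_1$ be the law under $H_1$, and let $c_1$ be the right side of (16). By the law of large numbers, $n^{-1}\log(dP^\circ/dP_1)\to c_1$ in $P^\circ$-probability. Thus $P_1(\mathcal A)\ge e^{-n(c_1+\epsilon)}(P^\circ(\mathcal A)-o(1))$ for all events $\mathcal A$ and each $\epsilon>0$. This proves (16), and (17) is proved in the same way.

For $x>0$ we have $ux+\log v\le\kappa_{u,v}(-x)\le x$. Hence $C(1,e^{\pm x})=x(1+o(1))$ as $x\to\infty$. Also, $d(e^{-x},1)=x+O(1)$.

Fix $0<z<1$ and choose

$$(s,t,r)=(1,\ e^{-x},\ e^{-zx}).\tag{18}$$

Apply (16) to the pair $(1,e^{-x})$, or (17) to the pair $(1,e^{-zx})$. As $x\to\infty$, the resulting bounds on $\mathcal E/C$ are, respectively,

$$z+o(1)\qquad\text{and}\qquad\frac{\alpha(1-z)}z+o(1).\tag{19}$$

The two limits agree when $z^2=\alpha(1-z)$. Therefore $\xi(\phi)\le\frac12(\sqrt{\alpha^2+4\alpha}-\alpha)$.

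Next choose $(s,t,r)=(1,2,2)$. If (17) holds, then $\mathcal E(1,2)=0$. If (16) holds, then $\mathcal E(1,e^x)\le\alpha x+O(1)$ as $x\to\infty$. In either case $\xi(\phi)\le\alpha$. The smaller of the two bounds obtained is (1).

*Proof of (ii).* Let $\xi$ be the stated minimum. Fix $f\ne g$, let $u$ attain $C(f,g)$, and put $v=1-u$. Take $F_j,G_j$ from Proposition 4. Since $J$ is unchanged when both matrices are multiplied by the same scalar, convergence of Riemann sums gives

$$k\sum_jJ_{u,v}(F_j,G_j)=nC(f,g)+o(n).$$

Sum (14) over the cells and use $\alpha k\le k'$. The event $\hat l_\beta\le0$ implies

$$\sum_j\big[k'd(S_j,F_j)+k'd(T_j,G_j)+k\,d(R_j,F_j)\big]\ge n\xi C(f,g)+o(n).$$

Under $\tilde P$, the $3Q$ terms on the left are independent. Fix $0<\theta<1$. Markov's inequality and Propositions 3 and 4 give, for a constant $c_\theta$ and all large $n$,

$$\Pr\{\hat l_\beta\le0\mid H_1\}\le c_\theta^{3Q}\exp\{-\theta n\xi C(f,g)+o(n)\}.$$

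Exchanging the training records gives the same bound for $\Pr\{\hat l_\beta\ge0\mid H_2\}$. Since $Q=o(n)$ and $\theta<1$ is arbitrary, $\xi(\phi_\beta)\ge\xi$.

For the reverse inequality, consider $P^\circ$ with the levels (18). The ordinates are exactly independent under $P^\circ$, because $U$ is an isometry. The terms of (6) thus have a common distribution, and each converges in probability to $\Delta_\beta(tI,rI)-\Delta_\beta(sI,rI)$. They are uniformly integrable by Proposition 3. Indeed, for a constant $c$,

$$0\le\Delta_\beta(S_j,R_j)\le\beta d(S_j,I)+d(R_j,I)\le c\,[1+d(S_j,sI)+d(R_j,rI)],$$

and similarly for $T_j$. Hence $\hat l_\beta$ converges in mean to the same limit. By (5), this limit is

$$\nu\,[\beta(1-z)-z]\,x+O(1)\qquad(x\to\infty).$$

If $z>\beta/(1+\beta)$ and $x$ is large, the rule decides $H_2$ with probability tending to one, so the first bound in (19) applies. If $z<\beta/(1+\beta)$, the second bound applies. Letting $z$ approach $\beta/(1+\beta)$ from each side gives $\xi(\phi_\beta)\le\beta/(1+\beta)$ and $\xi(\phi_\beta)\le\alpha/\beta$.

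*Proof of (iii).* In (ii), the first expression is strictly increasing in $\beta$ and the second is strictly decreasing. If $\alpha\le\frac12$, their minimum is largest at $\beta=1$, where it equals $\alpha$. Otherwise it is largest where $\beta^2=\alpha(1+\beta)$, and its value there is $\xi^*(\alpha)$. Part (i) completes the proof. ∎

Three consequences follow.

*Required training.* A fraction $\xi\in(0,1)$ can be guaranteed on $\mathcal F$ if and only if

$$\alpha\ge\max\Big\{\xi,\ \frac{\xi^2}{1-\xi}\Big\}.\tag{20}$$

No finite $\alpha$ gives the ideal exponent for all pairs.

*Unequal training lengths.* The proof of (i) always uses $s=f$, so it does not depend on the length of $\mathbf S$. If the two length ratios are $\alpha_S$ and $\alpha_T$, the optimal fraction is therefore $\xi^*(\min\{\alpha_S,\alpha_T\})$. It is attained by truncating the longer record.

*Smaller classes.* The converse uses widely separated levels, but excluding them gains little. Suppose a subclass of $\mathcal F$ contains the white spectra with levels in some open interval. After rescaling, apply (16) and (17), respectively, to

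$$(\log f,\log g)=((1+2\alpha)x,\,0)\quad\text{and}\quad((2+2\alpha)x,\,x),$$

with $(\log s,\log t,\log r)=\big((\frac32+2\alpha)x,\ \frac12x,\ (1+\alpha)x\big)$. As $x\to0$, we have $d(e^x,1)\sim x^2/2$ and $C(1,e^x)\sim x^2/8$, so both bounds on $\mathcal E/C$ tend to $2\alpha/(1+2\alpha)$. The optimal fraction for the subclass thus lies between $\xi^*(\alpha)$ and $2\alpha/(1+2\alpha)$. For $\alpha=1$ it lies between $0.618$ and $2/3$, and for $\alpha=\frac12$ it equals $\frac12$.

### 4.2. The cost of a uniform guarantee

Theorem 1 fixes the pair of spectra before $n$ grows. Smoothness enters when one error bound must hold for a whole class at the same $n$.

Let $\nu=1$, $L>1$, $M\ge2$, and $L_0=\lceil L\rceil-1$. Let $\Sigma$ be the set of 1-periodic functions $f\ge1/M$ whose derivatives of orders $0,\dots,L_0$ are bounded by $M$, and whose derivative of order $L_0$ is Hölder with exponent $L-L_0$ and constant $M$. Define

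$$\mathcal R_n(\xi)=\inf_\phi\ \sup_{f\ne g\in\Sigma}\big[\log P_e(f,g)+n\xi C(f,g)\big].$$

**Theorem 2:** For each $0<\xi\le\xi^*(\alpha)$ there are positive constants $c,c'$, depending only on $\xi,\alpha,L,M$, such that for all large $n$

$$c\,n^{1/(2L+1)}\le\mathcal R_n(\xi)\le c'n^{1/(2L+1)}.$$

*Proof of the upper bound.* It suffices to take $\xi=\xi^*(\alpha)$. We use an exact-likelihood version of (6) with $\beta=\beta^*$. All constants below are uniform over $\Sigma$.

For $m\in\{n,N\}$, let $\mathbf K_m(f)$ be the $m\times m$ Toeplitz covariance matrix and $p_f$ the corresponding density. Let $\mathcal P_m$ be the set of inverse covariance matrices

$$a\mathbf K_m(f)^{-1}+(1-a)\mathbf K_m(h)^{-1},\qquad f,h\in\Sigma,\quad 0\le a\le1.$$

Let $\bar p_m(\mathbf x)$ be the supremum of the corresponding Gaussian densities at $\mathbf x$, and put

$$D(\mathbf x;f)=\log\frac{\bar p_m(\mathbf x)}{p_f(\mathbf x)}\ge0 .$$

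The function $p_f^ap_h^{1-a}$ is one of these densities multiplied by $\exp\{-J_{a,1-a}(\mathbf K_m(f),\mathbf K_m(h))\}$. Moreover,

$$\begin{aligned}J_{a,1-a}(\mathbf K_m(f),\mathbf K_m(h))={}&\log\det\mathbf K_m(ah+(1-a)f)\\&-(1-a)\log\det\mathbf K_m(f)-a\log\det\mathbf K_m(h).\end{aligned}$$

The strong Szegő theorem, in its monotone form [14, Ch. 6], states that

$$0\le\log\det\mathbf K_m(f)-m\int\log f\le\sum_{l\ge1}l\,|\widehat{\log f}(l)|^2.$$

The right side is bounded on the convex set $\Sigma$. Consequently, for bounded positive weights $a_1,a_2$ and all $\mathbf x$,

$$a_1D(\mathbf x;f)+a_2D(\mathbf x;h)\ge m\int J_{a_1,a_2}(f,h)\,d\lambda-O(1).\tag{21}$$

Define

$$\bar\Delta(\mathbf S,\mathbf R)=\inf_{h\in\Sigma}\Big[\frac\beta\alpha D(\mathbf S;h)+D(\mathbf R;h)\Big],$$

and decide $H_1$ if $\bar\Delta(\mathbf S,\mathbf R)\le\bar\Delta(\mathbf T,\mathbf R)$. Integrate (13) over frequency with the optimal $u$ and with $H=h(\lambda)$. Apply (21) to $\mathbf R$ and to $\mathbf T$, use $N\ge\alpha n$, and take the infimum over $h$. This gives

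$$n\xi C(f,g)-O(1)\le(1-b)D(\mathbf R;f)+b\bar\Delta(\mathbf T,\mathbf R)+D(\mathbf T;g).$$

Also, $b\bar\Delta(\mathbf S,\mathbf R)\le bD(\mathbf R;f)+D(\mathbf S;f)$. An error or a tie under $H_1$ therefore implies

$$D(\mathbf S;f)+D(\mathbf T;g)+D(\mathbf R;f)\ge n\xi C(f,g)-O(1).$$

Markov's inequality, together with the symmetric argument under $H_2$, yields

$$P_e(f,g)\le e^{-n\xi C(f,g)+O(1)}\Big(\int\bar p_N\Big)^2\int\bar p_n.\tag{22}$$

It remains to show that $\log\int\bar p_m=O(m^{1/(2L+1)})$. We use chaining, as is done for such integrals in [4].

The set $\Sigma$ has sup-norm $\eta$-nets of log-cardinality $O(\eta^{-1/L})$ [10]. The same is true of $\mathcal P_m$ in operator norm, uniformly in $m$, since its elements are uniformly Lipschitz functions of $(a,f,h)$. Put $\eta=m^{-L/(2L+1)}$ and choose such nets $\mathcal N_l\subset\mathcal P_m$ of radii $2^{-l}\eta$, for $l\ge0$.

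Fix $P_0\in\mathcal N_0$, and let $E_0$ denote expectation under the Gaussian law with inverse covariance $P_0$. For Hermitian $A$, set

$$V(A)=\operatorname{tr}(AP_0^{-1})-\mathbf x^\dagger A\mathbf x.$$

Since $\log\det(PP_0^{-1})\le\operatorname{tr}((P-P_0)P_0^{-1})$, the loglikelihood ratio of $P$ to $P_0$ is at most $V(P-P_0)$. We have $\|P_0^{-1}\|\le M$. Diagonalization and the bound $a-\log(1+a)\le a^2$ for $|a|\le\frac12$ then give

$$E_0e^{V(A)}\le e^{mM^2\|A\|^2}\qquad\text{if }M\|A\|\le\tfrac12.$$

For $l\ge1$, let $V_l$ be the maximum of zero and of $V(A)$ over all $A\in\mathcal N_l-\mathcal N_{l-1}$ with $\|A\|\le3\cdot2^{-l}\eta$. If $P\in\mathcal P_m$ is within $\eta$ of $P_0$, telescoping through the nets gives $V(P-P_0)\le\sum_{l\ge1}V_l$. For large $m$, Hölder's inequality and monotone convergence give

$$\log E_0e^{\sum_lV_l}\le\sum_{l\ge1}2^{-l}\log E_0e^{2^lV_l}\le\sum_{l\ge1}2^{-l}\Big[O\big(2^{l/L}\eta^{-1/L}\big)+9M^2m\eta^2\Big].$$

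Since $L>1$, this is $O(m^{1/(2L+1)})$. Summing over $P_0\in\mathcal N_0$ adds only $O(\eta^{-1/L})$ to the logarithm. Together with (22), this proves the upper bound.

*Proof of the lower bound.* We use a mixture over random signs, following Ingster's method [7]. Let $\psi\not\equiv0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$. For an integer $Q$ and signs $\sigma\in\{-1,1\}^Q$, put

$$\psi_j(\lambda)=\psi\big(Q(\lambda+\tfrac12)-j+1\big),\qquad f_\sigma=1+\eta\sum_{j=1}^Q\sigma_j\psi_j,\qquad g\equiv1,$$

where $\eta=c_0Q^{-L}$. For a small fixed $c_0$, we have $\eta\le\frac12$ and $f_\sigma\in\Sigma$. Taking $u=\frac12$ shows that $C(f_\sigma,g)\ge c_1\eta^2$ for some $c_1>0$.

Let $\bar P_1,\bar P_2$ be the laws of the data under $H_1,H_2$, averaged over uniform $\sigma$. Let $P^\circ$ make all three records white of level one. The ratio $d\bar P_2/dP^\circ$ depends only on $\mathbf S$, and $\bar P_1,\bar P_2$ have the same $\mathbf S$-marginal. Hence the relative entropies satisfy

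$$\mathrm{KL}(\bar P_1\|\bar P_2)\le\mathrm{KL}(\bar P_1\|P^\circ)\le\log E^\circ\big(d\bar P_1/dP^\circ\big)^2.$$

Put $A_m=\mathbf K_m(f_\sigma-1)$ and $A'_m=\mathbf K_m(f_{\sigma'}-1)$, with $\sigma'$ an independent copy of $\sigma$. Gaussian integration gives

$$E^\circ\big(d\bar P_1/dP^\circ\big)^2=E_{\sigma,\sigma'}\big[\det(I-A_nA_n')^{-1}\det(I-A_NA_N')^{-1}\big].$$

Since $\|A_mA_m'\|\le\eta^2\le\frac14$, the logarithmic series gives

$$-\log\det(I-A_mA'_m)\le\operatorname{tr}(A_mA'_m)+m\eta^4.$$

The two traces add to $\eta^2\sigma^T\Gamma\sigma'$, where $\Gamma$ is a real Gram matrix. For real $h$ we have $\operatorname{tr}\mathbf K_m(h)^2\le m\int h^2$, and the $\psi_j$ have disjoint supports. Hence $\|\Gamma\|\le(n+N)/Q$. Averaging over $\sigma'$ with $\cosh x\le e^{x^2/2}$, we obtain

$$\mathrm{KL}(\bar P_1\|\bar P_2)\le\frac{(n+N)^2\eta^4}{2Q}+(n+N)\eta^4.$$

By the Bretagnolle–Huber inequality [16, Ch. 2], any test between two laws has average error at least $\frac14e^{-\mathrm{KL}}$. Therefore

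$$\mathcal R_n(\xi)\ge\xi c_1n\eta^2-\frac{(n+N)^2\eta^4}{2Q}-(n+N)\eta^4-\log4 .$$

Take $Q=\lceil c_2n^{1/(2L+1)}\rceil$. Then $n\eta^2/Q\le c_0^2c_2^{-2L-1}$, so for a large fixed $c_2$ the second term is at most half of the first. The remaining terms are $o(n\eta^2)$, and $n\eta^2$ has order $n^{1/(2L+1)}$. ∎

## 5. NUMERICAL SOLUTION

The optimal classifier of Theorem 1 needs no iteration. It computes three Fourier transforms (3), averages outer products within each cell, and evaluates the determinants in (5). For fixed $\alpha$ and $\nu$, this takes $O(n\log n)$ operations. Any sieve size satisfying (2) may be used, for example $Q=\lceil\sqrt n\rceil$. The weight depends only on the record lengths:

$$\beta^*=\max\Big\{1,\ \tfrac12\big(\alpha+\sqrt{\alpha^2+4\alpha}\big)\Big\}.$$

Since $\beta^*/\alpha=1/\xi^*$, the rule is a generalized likelihood ratio test in which every training sample is counted $1/\xi^*$ times. The table evaluates the formulas of Section 4.1.

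| $\alpha$ | Weight $\beta^*$ | Optimal fraction $\xi^*$ | Fraction for $\beta=\alpha$ | Bound $2\alpha/(1+2\alpha)$ |
|---|---|---|---|---|
| 1 | 1.618 | 0.618 | 0.500 | 0.667 |
| 2 | 2.732 | 0.732 | 0.667 | 0.800 |
| 4 | 4.828 | 0.828 | 0.800 | 0.889 |
| 10 | 10.916 | 0.916 | 0.909 | 0.952 |

By (20), guaranteeing 90% of the ideal exponent requires training records 8.1 times as long as the test record. Guaranteeing 99% requires a factor of 98.01.

The rule used for Theorem 2 optimizes over the class $\Sigma$, and we make no claim about its computational cost.

## 6. SUMMARY

For zero-mean stationary complex Gaussian processes with continuous positive definite spectra, we have found the largest fraction of the Chernoff exponent that a trained classifier can guarantee. It is given by (1), does not depend on the number of channels, and equals $(\sqrt5-1)/2$ in the equal-length setting of [13]. A reweighted likelihood statistic attains it with any piecewise constant sieve whose size grows to infinity more slowly than the record length. Achievability follows from an inequality for three covariance matrices, and the converse uses only white noise. For one channel, a guarantee that is uniform over the Hölder class $\Sigma$ of smoothness $L>1$ costs an additional term of exact order $n^{1/(2L+1)}$ in the logarithm of the error probability.
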